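# One Query or log q: Can We Tell How Many Matrix–Vector Products a Linear Family Needs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many structured linear models are subspaces of matrices: a sparse layer sets entries to zero, and a convolution forces entries to be equal. We consider agnostic learning of an unknown matrix $A$ by such a subspace $\mathcal L$, of dimension $q$, from products $Ax$ and $A^\top y$. For sparsity patterns, an easily computed graph parameter determines the number of products up to a logarithm. Musco and Ramesh (2026) asked whether the logarithm can be removed and whether the characterization extends to all linear families. We show that these two goals conflict. For every constant $k$, it is NP-hard to distinguish families on which *one* product gives a $6$-approximation from families on which $k$ adaptive products cannot give even a $q$-approximation. Unless NP has randomized algorithms of running time $n^{O((\log\log n)^4)}$, the distinction remains intractable for $k=\Omega(\log q)$. Under that assumption, no efficiently computable parameter and no efficient learner is within a factor $o(\log q)$ of the optimal query count on every family. A semidefinite relaxation shows that our gap has the largest possible order.

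## 1 Introduction

Hessians, Jacobians and solution operators are often available only through their action on vectors. Fitting a structured surrogate to such an operator is an agnostic learning problem, and its cost is the number of products requested. The worst case over $q$-dimensional linear families is about $\sqrt q$ products (Amsel et al., 2026a), but many families need far fewer. One would like to read the cost off the family itself. Musco and Ramesh (2026) did this for sparsity patterns, where degeneracy determines the cost up to a logarithmic factor. They asked about removing that factor and about general linear families. We determine how precise an efficiently computable answer for linear families can be.

**Contributions.**

1. A reduction from 3SAT to linear families. Satisfiable formulas give families learnable to factor $6$ with one query, and to factor $1+\varepsilon$ with $O(1/\varepsilon)$ queries. Unsatisfiable formulas give families that need $\Omega(\log q)$ queries even for factor $q$ (Theorem 7).
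2. NP-hardness of approximating the query complexity within any constant. Under the stronger assumption above, a factor $o(\log q)$ is out of reach both for computing the complexity and for attaining it efficiently (Corollary 8).
3. A label-decoding argument based on finite differences, which needs only polylogarithmically many repetitions (Proposition 2). This makes the gap linear in $\log q$.
4. A polynomial-time test showing that the gap cannot be widened by more than a constant (Proposition 9).

The hard families are built for the reduction. Our results concern characterizations that cover *all* linear families, and they do not exclude constant-factor formulas for special classes such as sparsity patterns.

## 2 Setup: hypothesis classes as subspaces

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\mathbf 1_a$ for a standard basis vector and $P_U$ for the orthogonal projection onto $U$.

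**Learning problem.** A family is a subspace $\mathcal L\subseteq\mathbb R^{m\times N}$ of dimension $q\ge1$, given by a rational basis. Put $\mathrm{opt}(A)=\min_{B\in\mathcal L}\|A-B\|$. A query returns $Ax$ or $A^\top y$ for a vector chosen by the learner. Let $Q_\gamma(\mathcal L)$ be the least number of queries with which a randomized adaptive learner finds, for every real $A$ and with probability at least $2/3$, a matrix $\hat B\in\mathcal L$ satisfying
$$\|A-\hat B\|\le\gamma\,\mathrm{opt}(A).$$
This definition places no limit on computation.

**Efficient learners.** An *efficient* learner is a randomized Turing machine that receives the basis and a tolerance $\xi$, with the promise $\|A\|\le1/\xi$. Its running time is polynomial in the length of the basis and in $\log(1/\xi)$. It asks rational queries, receives arbitrary approximations of the answers to the precision it requests, and is allowed an extra additive error $\xi$.

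**Results we cite.**

- **(F1) PCP theorem** (Arora and Safra, 1998; Arora et al., 1998). There are $\eta_0>0$ and a polynomial-time map from 3CNF formulas $\varphi$ to formulas $\psi$ with three distinct variables per clause. If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment violates at least an $\eta_0$ fraction of the clauses of $\psi$.
- **(F2) Parallel repetition** (Raz, 1998). If a two-prover game has value at most $1-\eta$, its $j$-fold repetition has value at most $\lambda^j$. Here $\lambda<1$ depends only on $\eta$ and the sizes of the answer sets.
- **(F3) Khintchine, symmetrization and contraction** (Ledoux and Talagrand, 1991). For independent uniform signs $\epsilon_i$, we have $\mathbb E|\sum_i\epsilon_ic_i|\ge\|c\|/2$. For independent integrable random linear functionals $\ell_i$, with suprema over any bounded set,
$$\mathbb E\sup_u\sum_i\big(\mathbb E|\ell_i(u)|-|\ell_i(u)|\big)\le2\,\mathbb E\sup_u\sum_i\epsilon_i\ell_i(u).$$

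## 3 Masking, flatness, and the gap

Fix a formula $\varphi$ of size $n\ge2$ and an integer $k\ge k_0$, where $k_0$ is a large absolute constant. We build a family whose useful queries encode satisfying assignments. Proofs are in Appendices A and B.

### 3.1 Solutions with known second moments

A single hidden query would not be enough, because the residual of $A$ could concentrate in its direction. We need a distribution of useful queries that the reduction can whiten without knowing a solution. We get one by masking the formula $\psi$ from (F1).

Work over $\mathbb F_2$, and write each variable of $\psi$ as a sum of three new variables, its *shares*. A clause is violated exactly when a product of three factors equals $1$, each factor being a constant plus three shares. Expand this product into $64$ terms $M_1,\dots,M_{64}$, keeping any zero terms. For each clause, introduce a variable $y_{ij}=y_{ji}$ for every edge of the complete graph on $64$ vertices, and impose the equations
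$$\sum_{j\ne i}y_{ij}=M_i,\qquad i=1,\dots,64.\tag{1}$$

The *scope* of an equation consists of its $63$ edge variables and one share of each variable of the clause. We take the share occurring in $M_i$ if there is one, and the first share otherwise. A *label* is an assignment to the scope that satisfies the equation. Each equation has $R_0=2^{65}$ labels.

For equations $e,e'$, draw a uniform assignment to the union of their scopes subject to both equations. Let $Y_{(e,a),(e',a')}$ be the probability that it gives the labels $a$ and $a'$. The matrix $Y$ is computable in polynomial time, and its diagonal blocks equal $I/R_0$.

In the *base game*, one prover labels a uniform equation and the other assigns a bit to a uniform variable in its scope. They win if their answers agree.

**Proposition 1 (Known second moments).** If $\varphi$ is satisfiable, there is a random solution of all the equations, with labels $a_e$, whose indicator vector $b=(\mathbf 1_{a_e})_e$ satisfies $\mathbb E\,bb^\top=Y$. If $\varphi$ is unsatisfiable, the base game has value at most $1-\eta_0/4224$.

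If $Y\succeq0$, compute a rational matrix $F$ of polynomial size with $Y=FF^\top$. To do so, take an $LDL^\top$ factorization and write each pivot $s/t=st/t^2$ as a sum of rational squares, using the binary expansion of $st$. Let $F_e$ be the block of rows belonging to $e$. For a variable $v$ in the scope of $e$, sum the rows of $F_e$ according to the value of $v$ to obtain a two-row matrix $F_v$.

If $\varphi$ is satisfiable, then $Y\succeq0$ and $F_v$ does not depend on $e$. The latter holds because every linear relation satisfied by $b$ is satisfied by the rows of $F$. The reduction tests both properties. A failure proves $\varphi$ unsatisfiable, so we assume both from now on.

### 3.2 Unsatisfiable formulas make some block flat

Let $d$ be the least integer with $\Delta:=4^d\ge4k^5$. For a large absolute constant $C_1$, set
$$r=\lceil C_1\log^4k\rceil,\qquad \delta=1\big/\big\lceil8d\sqrt{rR_0}\,\big\rceil,\qquad R=R_0^r.$$
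For a tuple $T=(t_1,\dots,t_r)$ of equations and variables, put $F_T=\bigotimes_iF_{t_i}$. These matrices all have the same number of columns, $N=n^{O(r)}$. The letter $S$ will denote a tuple consisting only of equations, so that
$$F_SF_S^\top=I_R/R.\tag{2}$$

A *pattern* $\omega\in\{0,\dots,66\}^r$ turns $S$ into a tuple $S^\omega$. It keeps the $i$th equation if $\omega_i=0$, and otherwise replaces it by the $\omega_i$th variable in its scope. A label $a$ of $S$ restricts to a label $a^\omega$ of $S^\omega$. Let $\pi_\omega$ be the linear map that sums the entries of $u\in\mathbb R^R$ over the fibers of this restriction. Then $F_{S^\omega}=\pi_\omega F_S$.

Under the law $\mu_t$, the coordinates of $\omega$ are independent. Each is $0$ with probability $1-t$ and is otherwise uniform on $\{1,\dots,66\}$. Let $\mu$ be the uniform mixture of $\mu_\delta,\mu_{2\delta},\dots,\mu_{d\delta}$, and put
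$$|u|_S^2=\mathbb E_{\omega\sim\mu}\|\pi_\omega u\|^2.$$
Call a subspace $U\subseteq\mathbb R^R$ *$S$-flat* if $\dim U\le k$ and
$$\|u\|_\infty\le k^{-5}\big(\|u\|^2+|u|_S^2\big)^{1/2}\qquad\text{for all }u\in U.$$

**Proposition 2 (Flatness).** If $\varphi$ is unsatisfiable, then for every $V\subseteq\mathbb R^N$ of dimension at most $k$ there is a tuple $S$ such that $F_SV$ is $S$-flat.

### 3.3 Flat queries miss a parameter

Put $K=2^{31}k$. A *gadget* is a pair $G=(\zeta,W)$, where $\zeta\in\{\pm1\}^R$ and $W$ is a rational $K\times R$ matrix whose columns have $\ell_1$ norm at most $1/2$. The gadget *blocks* a subspace $U$ if
$$512\,|\langle\zeta,u\rangle|\le\|Wu\|_1\qquad\text{for all }u\in U.$$

**Proposition 3 (Blocking lists).** In time $2^{O(k)}n^{O(r)}$ one can sample lists $\mathcal G_S$ of gadgets, one list for each $S$, with the following property. With probability at least $0.9$, for every $S$, every $S$-flat subspace is blocked by a member of $\mathcal G_S$. For fixed $k$, such lists can be built deterministically in polynomial time.

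Let $Z$ be the number of triples $(S,G,j)$ with $G\in\mathcal G_S$ and $1\le j\le kN+1$. Put $D=\max\{K,\lceil\log_2Z\rceil\}$. Let $H$ be the Euclidean space with coordinates indexed by multi-indices $\nu\in\mathbb Z_{\ge0}^K$ of total degree $|\nu|\le D$. Then $\dim H=\binom{K+D}{K}\le4^D$.

Define shifts on $H$ by $(J_iv)_\nu=v_{\nu+\mathbf 1_i}$ when $|\nu|<D$, and $(J_iv)_\nu=0$ when $|\nu|=D$. For a gadget $G$, set
$$\Phi_G(u)=\langle\zeta,u\rangle I+\sum_{i=1}^K(Wu)_iJ_i.$$

**Proposition 4 (Approximate common kernel).** For every label $a$, the singular values of $\Phi_G(\mathbf 1_a)$ lie in $[1/2,3/2]$. If $G$ blocks $U$, there is a unit vector $v\in H$ with
$$\|\Phi_G(u)v\|\le256^{-D}\|u\|_1\qquad\text{for all }u\in U.$$

### 3.4 The family

A parameter vector $\theta$ has one block $\theta_{S,G,j}\in H$ for each triple. Its dimension $q=Z\dim H$ satisfies $kN<q\le8^D$. Define $B_\theta\in\mathbb R^{q\times N}$ and the family $\mathcal L$ by
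$$B_\theta x=\big(\Phi_G(F_Sx)\,\theta_{S,G,j}\big)_{S,G,j},\qquad \mathcal L=\{B_\theta:\theta\in\mathbb R^q\}.$$
By (2), a triple contributes $R^{-1}\sum_a\|\Phi_G(\mathbf 1_a)\theta_{S,G,j}\|^2$ to $\|B_\theta\|^2$. Proposition 4 therefore gives
$$\tfrac12\|\theta\|\le\|B_\theta\|\le\tfrac32\|\theta\|,\tag{3}$$
and in particular $\dim\mathcal L=q$.

**Proposition 5 (Satisfiable case).** If $\varphi$ is satisfiable, then $Q_6(\mathcal L)=1$ and $Q_{1+\varepsilon}(\mathcal L)\le\lceil122/\varepsilon\rceil$ for every $\varepsilon>0$. Non-adaptive queries of the form $Ax$ suffice.

**Proposition 6 (Unsatisfiable case).** Suppose that $\varphi$ is unsatisfiable and that the lists have the property in Proposition 3. Let
$$A=B_\theta+\sigma\Xi,\qquad\sigma=1/(200q^2),\tag{4}$$
where all entries of $\theta$ and $\Xi$ are independent standard Gaussians. Every learner that makes at most $k$ queries and outputs $B_{\hat\theta}$ has
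$$\Pr[\|\hat\theta-\theta\|\le0.1]\le0.12.$$
Consequently $Q_q(\mathcal L)>k$.

**Theorem 7 (One query or $\log q$).** There is a randomized algorithm that takes a 3CNF formula $\varphi$ of size $n$ and an integer $k\ge k_0$. It runs in time $2^{O(k)}n^{O(\log^4k)}$ and outputs a linear family $\mathcal L$, of dimension $q$, such that:

- if $\varphi$ is satisfiable, then $Q_6(\mathcal L)=1$ and $Q_{1+\varepsilon}(\mathcal L)\le\lceil122/\varepsilon\rceil$ for all $\varepsilon>0$;
- if $\varphi$ is unsatisfiable, then $Q_q(\mathcal L)>k$ with probability at least $0.9$.

For fixed $k$, the reduction can be made deterministic and polynomial-time. For $k=\Theta(\log n\,(\log\log n)^4)$, it takes time $n^{O((\log\log n)^4)}$ and $k=\Omega(\log q)$.

**Corollary 8 (Limits on characterizations and learners).** Fix $\gamma>1$.

(a) Approximating $Q_\gamma(\mathcal L)$ within any constant factor is NP-hard.

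If $\mathrm{NP}\not\subseteq\mathrm{BPTIME}\big(n^{O((\log\log n)^4)}\big)$, the following also hold.

(b) No randomized polynomial-time algorithm approximates $Q_\gamma(\mathcal L)$ within a factor $o(\log q)$.

(c) No efficient learner achieves approximation factor $\max\{\gamma,q\}$ with $o(\log q)\,Q_\gamma(\mathcal L)$ queries on every family.

The last statement shows that the order of the gap in Theorem 7 cannot be improved.

**Proposition 9 (Limit of the gap).** Let $\varepsilon_0=10^{-8}$. There are an absolute constant $C$ and a polynomial-time computable integer $\kappa(\mathcal L)$ such that
$$\kappa(\mathcal L)\le C\,Q_{1+\varepsilon_0}(\mathcal L),\qquad Q_2(\mathcal L)\le C\,\kappa(\mathcal L)\log(2q).$$
Hence families with $Q_{1+\varepsilon_0}\le s$ can be distinguished in polynomial time from families with $Q_2>C^2s\log(2q)$.

## 4 Related work

**Learning matrices from products.** Halikias and Townsend (2023) study exact recovery of linearly parameterized matrices. Amsel et al. (2026b) give tight agnostic bounds for patterns with $\Theta(s)$ entries in each row and column. Gallmeier and Otto (2026) extend the upper bound to matrices whose rows lie in prescribed subspaces. Amsel et al. (2026a) introduce the general problem and bound its worst case. The closest work is Musco and Ramesh (2026), whose questions we address. We know of no earlier hardness result for computing or attaining the optimal query count of a given linear family.

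**Geometric inapproximability.** Guruswami et al. (2016) and Briët, Regev and Saket (2017) impose label consistency through linear constraints and decode large coordinates as labels. We follow this approach. Replacing a small fraction of equations by variables is the smoothing device of Khot (2002). A first-order estimate of the smoothing error would require $r=\mathrm{poly}(k)$ here, leaving a gap of only a small power of $\log q$. Our finite-difference step, a form of Richardson extrapolation, avoids that loss. Lee and Watrous (2020) prove NP-hardness of a related second-moment problem, recognizing mixed-unitary channels, with an inverse-polynomial gap.

**Other borrowed tools.** Randomizing a proof so that its local views are known goes back to Dwork et al. (1992), and Feige and Kilian (1998) used it for hardness of approximation. The equations (1) form a Tseitin (1968) system. Half of each gadget is a CountSketch (Charikar, Chen and Farach-Colton, 2002). Geometric sequences are the classical approximate eigenvectors of a truncated shift (Trefethen and Embree, 2005). Handling adaptivity through a Gaussian prior is standard (Traub, Wasilkowski and Woźniakowski, 1988). Proposition 9 combines stochastic trace estimation (Hutchinson, 1990) with the row and column norms of Lust-Piquard and Pisier (1991).

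## 5 Limitations

(i) The logarithmic gap uses a randomized, slightly superpolynomial reduction. From $\mathrm P\ne\mathrm{NP}$ alone we exclude only constant factors.

(ii) Proposition 9 compares two different accuracies. This suffices to match Theorem 7, but it does not give an $O(\log q)$ approximation of $Q_\gamma$ at one fixed $\gamma$.

(iii) The constants are very large, and the hard families are not sparsity or weight-tying patterns.

## 6 Conclusion

The best queries for a linear family can encode the solutions of an NP-hard problem. Under the stated assumption, any efficiently computable extension of degeneracy to all linear families must lose a factor of order $\log q$, and so must any efficient general-purpose learner. This is already true when the optimal number of queries is one. Sharper guarantees require additional structure in the family.

## Impact Statement

This work is theoretical. It describes a limit on automatic query design for structured operator learning, and we foresee no direct societal risk.

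## References

- N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, D. Persson. Query efficient structured matrix learning. *COLT*, 2026a.
- N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. *SIAM J. Matrix Anal. Appl.*, 2026b.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- S. Arora, S. Safra. Probabilistic checking of proofs. *J. ACM*, 1998.
- J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- C. Dwork, U. Feige, J. Kilian, M. Naor, S. Safra. Low communication 2-prover zero-knowledge proofs for NP. *CRYPTO*, 1992.
- U. Feige, J. Kilian. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci.*, 1998.
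- E. Gallmeier, S. E. Otto. Efficient approximation of structured linear operators using randomized one-sided queries. arXiv:2610.07513, 2026.
- V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.
- D. Halikias, A. Townsend. Structured matrix recovery from matrix-vector products. *Numer. Linear Algebra Appl.*, 2023.
- M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Stat. Simul. Comput.*, 1990.
- S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*, 2002.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- C. D. Lee, J. Watrous. Detecting mixed-unitary quantum channels is NP-hard. *Quantum*, 2020.
- F. Lust-Piquard, G. Pisier. Non commutative Khintchine and Paley inequalities. *Ark. Mat.*, 1991.
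- C. Musco, I. Ramesh. Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179, 2026.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- J. Traub, G. Wasilkowski, H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.
- L. N. Trefethen, M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.
- G. Tseitin. On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic II*, 1968.

## Appendix A: Proofs

**Proof of Proposition 1.** Fix a satisfying assignment of $\psi$. For each variable, choose its shares uniformly subject to their sum. For each clause, then choose a uniform solution of (1). All these choices are made independently.

In a connected graph, every prescription of vertex parities with even sum is realized by the same positive number of edge assignments. Since each clause is satisfied, $\sum_iM_i=0$, so (1) is solvable.

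Two scopes contain at most two shares of any variable, so the shares they contain are uniform and independent. Condition on all shares, and assign the edges in the two scopes subject to the two equations. The number of ways to do this does not depend on the shares. In each affected clause, the remaining vertices form a connected graph and their remaining parities have even sum. All these partial assignments therefore have equally many extensions. So the joint law of the two labels is the law defining $Y$.

Now suppose $\varphi$ is unsatisfiable. The second prover's strategy assigns all shares and edges, and hence the variables of $\psi$. Summing (1) shows that each violated clause has a violated equation. Any label of that equation differs from the assignment on one of its $66$ variables. The provers lose with probability at least $\eta_0/(64\cdot66)$. ∎

**Proof of Proposition 2.**

*Step 1: a large coordinate survives projection.* We claim that for all $S$, $u$ and $a$,
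$$|u(a)|\le\frac{2\|u\|}{\Delta}+\Delta\;\mathbb E_{\omega\sim\mu}\big|(\pi_\omega u)(a^\omega)\big|.\tag{5}$$

For a label $a'\ne a_i$ of the $i$th equation, let $w_i(a')$ be the fraction of the scope on which $a'$ agrees with $a_i$. Put $w_i(a_i)=0$. Then
$$p(t):=\mathbb E_{\omega\sim\mu_t}(\pi_\omega u)(a^\omega)=\Big\langle u,\ \bigotimes_{i=1}^r(\mathbf 1_{a_i}+t\,w_i)\Big\rangle$$
is a polynomial with $p(0)=u(a)$.

Since $w_i\perp\mathbf 1_{a_i}$, the terms in the expansion of the tensor product are mutually orthogonal. Also $\|w_i\|^2\le R_0$. The coefficient of $t^j$ thus has absolute value at most
$$\|u\|\Big(\tbinom rjR_0^j\Big)^{1/2}\le\|u\|(rR_0)^{j/2}.$$
For $0\le t\le d\delta$, the terms of degree at least $d$ contribute at most $\|u\|\sum_{j\ge d}8^{-j}\le2\cdot8^{-d}\|u\|$. The $d$th finite difference annihilates all lower degrees, so
$$\Big|\sum_{j=0}^d(-1)^j\tbinom dj\,p(j\delta)\Big|\le2\cdot4^{-d}\|u\|.$$
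Isolating the term $j=0$ and using $d\,2^d\le\Delta$ gives (5).

*Step 2: decoding.* Put $\beta=\Delta^{-2}$. For any tuple $T$, let $\Lambda(T)$ be the set of labels $c$ such that $|z(c)|\ge\beta\|z\|$ for some nonzero $z\in F_TV$. At each such label, the projection onto $F_TV$ has diagonal entry at least $\beta^2$. Its trace is at most $k$, so $|\Lambda(T)|\le k/\beta^2$.

Suppose that no $F_SV$ is $S$-flat. For each $S$, choose $u\in F_SV$ and a label $a$ with
$$\|u\|^2+|u|_S^2=1,\qquad |u(a)|>k^{-5}\ge4/\Delta.$$
We have $\pi_\omega u\in F_{S^\omega}V$. Split the expectation in (5) according to whether $a^\omega\in\Lambda(S^\omega)$, and apply Cauchy–Schwarz:
$$2\beta\le\mathbb E\big|(\pi_\omega u)(a^\omega)\big|\le\beta+\Pr\big[a^\omega\in\Lambda(S^\omega)\big]^{1/2}.$$
The last probability is therefore at least $\beta^2$.

Consider the game in which $S$ is uniform, $\omega\sim\mu$, and the two provers must label $S$ and $S^\omega$ consistently. The first prover answers with the label $a$ chosen above. The second answers with a uniform member of $\Lambda(S^\omega)$, or arbitrarily if that set is empty. They win with probability at least $\beta^4/k=k^{-O(1)}$, where the exponent is absolute.

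*Step 3: repetition.* Condition on $I=\{i:\omega_i\ne0\}$ and on the equations outside $I$. To win, the provers must win $|I|$ independent copies of the base game. By Proposition 1 and (F2), their winning probability is at most
$$\mathbb E\,\lambda^{|I|}\le\exp\big(-(1-\lambda)\delta r\big)$$
for an absolute $\lambda<1$. Here $\delta r\ge\sqrt r/(16d\sqrt{R_0})$ and $d=O(\log k)$. For large enough $C_1$, this contradicts Step 2. ∎

**Proof of Proposition 3.** We first record a consequence of (F3). Let $\ell_i$ be independent random functionals on a Euclidean space of dimension at most $k$, with $\sum_i\mathbb E\,\ell_i(u)^2\le v^2$ for all unit vectors $u$. Then $\mathbb E\|\sum_i\epsilon_i\ell_i\|\le v\sqrt k$. By (F3) on the unit ball and Markov's inequality, with probability at least $0.9$,
$$\sum_i|\ell_i(u)|\ge\sum_i\mathbb E|\ell_i(u)|-20v\sqrt k\qquad\text{for all unit }u.\tag{6}$$

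*Step 1: a random gadget.* Fix $S$ and put $K_1=K/2=2^{30}k$. Represent $\mu$ as the uniform law on a multiset $\Omega$ of size $d(66/\delta)^r=2^{O(r\log r)}$. Draw the following three objects independently.

- The vector $\zeta$ is uniform on $\{\pm1\}^R$.
- The $K_1\times R$ matrix $W'$ has independent columns. Column $a$ has a single nonzero entry, a uniform sign in a uniform row $h(a)$.
- The $K_1\times R$ matrix $W''$ is defined, with independent uniform signs $\epsilon_{i,\omega,c}$, by
$$(W''u)_i=\big\lceil\sqrt{|\Omega|}\,\big\rceil^{-1}\sum_{\omega\in\Omega}\sum_c\epsilon_{i,\omega,c}\,(\pi_\omega u)(c).$$

By Hoeffding's inequality, some entry of $W''$ exceeds $k$ in absolute value with probability at most $2K_1R\exp(-k^2/2)\le0.1$. If that happens, replace $W''$ by zero. Let $W$ be $W'/4$ stacked on $W''/(4K_1k)$. Its columns have $\ell_1$ norm at most $1/2$.

*Step 2: one subspace.* Fix an $S$-flat $U$. We show that with probability at least $1/2$,
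$$g(u):=\|Wu\|_1-512|\langle\zeta,u\rangle|\ge\|u\|\qquad\text{for all }u\in U.\tag{7}$$

Before the replacement, $\mathbb E(W''u)_i^2$ lies between $|u|_S^2/4$ and $|u|_S^2$. Apply (6) to $U$ modulo the null space of $|\cdot|_S$, with $v^2=K_1$. Together with Khintchine's inequality, this gives with probability at least $0.9$
$$\|W''u\|_1\ge\big(K_1/4-20\sqrt{K_1k}\big)|u|_S\ge K_1|u|_S/8\qquad\text{for all }u\in U.\tag{8}$$

Next give $U$ the Euclidean norm $\|u\|_*^2=\|u\|^2+k^{-4}|u|_S^2$. Let the columns of $X$ be an orthonormal basis for this norm, and let $X_a$ denote row $a$, written as a column vector. Flatness gives $\|X_a\|\le k^{-3}$. Also $\sum_a\|X_a\|^2\le k$. Hence
$$\mathbb E\sum_{i=1}^{K_1}\Big\|\sum_{a:\,h(a)=i}X_aX_a^\top-\frac{X^\top X}{K_1}\Big\|^2\le\sum_a\|X_a\|^4\le k^{-5}.$$
With probability at least $0.9$, each matrix difference here has norm at most $\sqrt{10}\,k^{-5/2}$, which is at most $K_1^{-2}$ for $k\ge k_0$. In that case, for every $i$ and every $u\in U$ with $\|u\|_*=1$,
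$$\Big(\sum_{a:\,h(a)=i}u(a)^2\Big)^{1/2}\ge\frac{\|u\|}{\sqrt{K_1}}-\frac1{K_1}.$$
Given $h$, the rows of $W'$ are independent, and (6) applies with $v=1$. With conditional probability at least $0.9$,
$$\|W'u\|_1\ge\tfrac12\sqrt{K_1}\,\|u\|-21\sqrt k\qquad\text{whenever }\|u\|_*=1.\tag{9}$$

Finally, $\mathbb E\|X^\top\zeta\|^2\le k$. So with probability at least $0.9$, we have $|\langle\zeta,u\rangle|\le4\sqrt k$ whenever $\|u\|_*=1$.

Counting the replacement of $W''$, there are five bad events, each of probability at most $0.1$. Outside them, (8) and (9) give, for $\|u\|_*=1$ and $k\ge k_0$,
$$\|Wu\|_1\ge\frac{\sqrt{K_1}}8\|u\|+\frac k{32}\cdot k^{-2}|u|_S-6\sqrt k\ge\frac{\sqrt{K_1}}8-6\sqrt k=4090\sqrt k.$$
Thus $g(u)\ge(4090-2048)\sqrt k\ge1\ge\|u\|$, and (7) follows by homogeneity.

*Step 3: all subspaces.* The function $g$ is $513\sqrt R$-Lipschitz. Among the projections onto $S$-flat subspaces, choose a maximal set separated by $\tau=1/(1100\sqrt R)$ in operator norm. A volume argument bounds its size by $(1+2/\tau)^{R^2}\le2^{R^3}$.

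Suppose (7) holds on $U'$ and $\|P_U-P_{U'}\|_{\rm op}\le\tau$. For a unit vector $u\in U$, comparison with $P_{U'}u$ gives
$$g(u)\ge1-\tau-513\sqrt R\,\tau>0.$$
So the same gadget blocks $U$.

Let $n_*=n^{O(r)}$ be the number of tuples $S$, and draw $R^3+\lceil\log_2(10n_*)\rceil$ independent gadgets for each. A union bound over tuples and net points gives success probability at least $0.9$. For fixed $k$, the sample space in Step 1 has constant size, and we list all its outcomes instead. ∎

**Proof of Proposition 4.** Each $J_i$ is a contraction, so $\|\Phi_G(\mathbf 1_a)-\zeta_aI\|_{\rm op}\le1/2$. This proves the first claim.

If $G$ blocks $U$, the map $Wu\mapsto-\langle\zeta,u\rangle$ is a well-defined functional on $WU$, of norm at most $1/512$ with respect to $\ell_1$. By the Hahn–Banach theorem, there is $\alpha\in\mathbb R^K$ with $\|\alpha\|_\infty\le1/512$ and $\langle\alpha,Wu\rangle=-\langle\zeta,u\rangle$ on $U$. Therefore
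$$\Phi_G(u)=\sum_i(Wu)_i\,(J_i-\alpha_iI)\qquad\text{for }u\in U.$$

Take $v_\nu=\prod_i\alpha_i^{\nu_i}$. Then $\|v\|\ge v_0=1$. The vector $(J_i-\alpha_iI)v$ vanishes at every $\nu$ with $|\nu|<D$. It has at most $4^D$ other coordinates, each of size at most $512^{-D}$, so its norm is at most $256^{-D}$. Normalize $v$ and use $\|Wu\|_1\le\|u\|_1$. ∎

**Proof of Proposition 5.** Let $b_1,\dots,b_r$ be independent copies of the vector in Proposition 1. Query
$$x=F^+b_1\otimes\dots\otimes F^+b_r,$$
where $F^+$ is the pseudoinverse. Since $\mathbb E\,b_ib_i^\top=FF^\top$, each $b_i$ lies in the range of $F$. Hence every $F_Sx$ is a standard basis vector. By Proposition 4, $B_\theta x=\Psi(x)\theta$ for a block-diagonal matrix $\Psi(x)$ with singular values in $[1/2,3/2]$.

The matrix $\mathbb E\,xx^\top=(F^+F)^{\otimes r}$ is an orthogonal projection, and $B_\theta\,\mathbb E\,xx^\top=B_\theta$. Write $A=B_{\theta^*}+E$ with $E\perp\mathcal L$. Then $\mathbb E\|Ex\|^2\le\|E\|^2$. Moreover $\mathbb E\,\Psi(x)^\top Ex=0$, because $\mathbb E\langle B_\theta x,Ex\rangle=\langle B_\theta,E\rangle=0$ for every $\theta$.

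With one query, output $\hat\theta=\Psi(x)^{-1}Ax$. By (3),
$$\|A-B_{\hat\theta}\|^2\le\|E\|^2+9\|Ex\|^2,$$
which is at most $28\|E\|^2$ with probability at least $2/3$. At least one query is necessary because $q\ge1$.

With $s$ independent queries, least squares gives
$$\hat\theta-\theta^*=\Big(\sum_j\Psi(x_j)^\top\Psi(x_j)\Big)^{-1}\sum_j\Psi(x_j)^\top Ex_j.$$
The inverse has operator norm at most $4/s$. The terms of the last sum are independent and centered, with second moments at most $\frac94\|E\|^2$. By (3), $\mathbb E\|B_{\hat\theta}-B_{\theta^*}\|^2\le81\|E\|^2/s$. For $s\ge122/\varepsilon$, Markov's inequality gives $\|A-B_{\hat\theta}\|^2\le(1+2\varepsilon)\|E\|^2$ with probability at least $2/3$. ∎

**Proof of Proposition 6.** Fix the learner's coins and a transcript. Let $V$ and $U$ be the spans of the vectors multiplied by $A$ and by $A^\top$. The answers are equivalent to the orthogonal projection of $A$ onto
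$$\mathcal W(U,V)=\{M:(I-P_U)M(I-P_V)=0\}.$$
This projection satisfies
$$\|P_{\mathcal W}M\|^2\le\|P_UM\|^2+\|MP_V\|^2.\tag{10}$$

Each query is determined by the earlier answers. By induction on the queries, the posterior is the same as if the realized queries had been fixed in advance. So $\theta$ has a Gaussian posterior, whose precision matrix has quadratic form
$$z\mapsto\|z\|^2+\sigma^{-2}\|P_{\mathcal W}B_z\|^2.$$

By Propositions 2 and 3, some $G\in\mathcal G_S$ blocks $F_SV$ for some $S$. Let $v$ be the vector from Proposition 4. Consider the parameter vectors $z$ whose blocks $(S,G,j)$ are multiples of $v$ and whose other blocks vanish. They form a space of dimension $kN+1$. The condition $P_UB_z=0$ imposes at most $kN$ linear equations, so some unit vector $z$ in this space satisfies it.

By (2), $\|F_Sx\|_1\le\sqrt R\,\|F_Sx\|\le\|x\|$. Proposition 4 and $q\le8^D$ then give
$$\|B_zP_V\|\le\sqrt k\,256^{-D}\le\sigma.$$
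By (10), the precision form is at most $2$ at $z$. Since $z^\top M^{-1}z\ge1/(z^\top Mz)$ for positive definite $M$, the posterior variance of $\langle\theta,z\rangle$ is at least $1/2$. Any interval of length $0.2$ therefore has posterior probability at most $0.2/\sqrt\pi<0.12$. This proves the first claim.

With probability at least $8/9$, we have $\mathrm{opt}(A)\le\|\sigma\Xi\|\le3\sigma\sqrt{qN}\le3\sigma q$. On this event, any $q$-approximation satisfies
$$\|B_{\hat\theta}-B_\theta\|\le3\sigma q(q+1)\le0.03,\tag{11}$$
and hence $\|\hat\theta-\theta\|\le0.06$ by (3). A learner with $k$ queries thus succeeds with probability at most $0.12+1/9<2/3$. ∎

**Proof of Theorem 7.** If a test in Section 3.1 fails, $\varphi$ is unsatisfiable, and we output the space of all $(k+1)\times(k+1)$ matrices. This family requires exact recovery, which is impossible for a Gaussian matrix with $k$ queries.

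Otherwise, output the family of Section 3.4 and apply Propositions 3, 5 and 6. We have $Z=n^{O(r)}$ and $q\le8^D=2^{O(k)}n^{O(r)}$. The basis can be written in time polynomial in this bound and in $|\Omega|=2^{O(k)}$. For the final choice of $k$, we have $r\log n=O(k)$, so the running time and $q$ are both $2^{O(k)}$. ∎

**Proof of Corollary 8.** Take $k\ge\gamma$, so that $q>\gamma$. In the satisfiable case, $Q_\gamma\le\lceil122/(\gamma-1)\rceil$. In the unsatisfiable case, $Q_\gamma\ge Q_q>k$ whenever the reduction succeeds. A large fixed $k$ proves (a), and the final choice of $k$ in Theorem 7 proves (b).

For (c), use that choice of $k$, and reject $\varphi$ if a test in Section 3.1 fails. Otherwise run the learner on the input (4) with $\xi=1/(100q)$, and reject if it exceeds $k$ queries. Round each answer to a randomly shifted grid of the requested precision. The rounded answers depend only on the exact answers and on independent coins, so Proposition 6 applies. Because of the random shifts, polynomially many bits of the sampled variables determine all rounded answers with probability $1-o(1)$.

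Accept if $\|\hat\theta-\theta\|$, computed to within $0.005$, is at most $0.09$. If $\varphi$ is satisfiable and $n$ is large, the learner stays within $k$ queries. The promise $\|A\|\le1/\xi$ holds with probability $1-o(1)$. By (11), with $\xi$ added, and by (3), we accept with probability at least $2/3-1/9-o(1)$. If $\varphi$ is unsatisfiable, we accept with probability at most $0.1+0.12+o(1)$. Independent repetitions decide 3SAT in time $n^{O((\log\log n)^4)}$. ∎

## Appendix B: The semidefinite relaxation

This appendix proves Proposition 9. Its notation is independent of Section 3.

**Definition of $\kappa$.** Identify a linear map $M$ on $\mathbb R^{m\times N}$ with the matrices $M_a$ satisfying $M(A)_a=\langle M_a,A\rangle$, where $a$ ranges over entries. Let $\Pi$ be the orthogonal projection onto $\mathcal L$. For $t\ge1$, set
$$f_t=\min_{\Pi=C+D+G}\ \frac1t\Big\|\sum_aC_aC_a^\top\Big\|_{\rm op}+\frac1t\Big\|\sum_aD_a^\top D_a\Big\|_{\rm op}+\|G\|_{\rm op}^2.$$
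This is a semidefinite program. Taking $G=\Pi$ or $C=\Pi$ shows that $f_t\le\min\{1,N/t\}$.

Compute $f_1,f_2,\dots$ to within $1/96$, and let $\kappa\le48N$ be the first index whose estimate is at most $1/32$. Then $f_\kappa\le1/24$, and $f_{\kappa-1}\ge1/48$ if $\kappa>1$.

**Upper bound.** Take an optimal decomposition for $t=\kappa$. With independent standard Gaussian vectors $g_j$ and $h_j$, define
$$T(A)_a=\frac1t\sum_{j=1}^t\big(g_j^\top C_a^\top Ag_j+h_j^\top D_aA^\top h_j\big).$$
This uses $2\kappa$ queries and has mean $(C+D)(A)$. Since $\mathrm{Var}(g^\top Mg)\le2\|M\|^2$,
$$\mathbb E\|T(A)-\Pi A\|^2\le2f_\kappa\|A\|^2\le\|A\|^2/12.$$

Starting from $B_0=0$, iterate $B_{j+1}=B_j+\Pi T_j(A-B_j)$ with independent copies $T_j$. Then
$$\mathbb E\|B_{j+1}-\Pi A\|^2\le\big(\mathbb E\|B_j-\Pi A\|^2+\mathrm{opt}(A)^2\big)/12.$$
After $J$ rounds, $B_J=\Lambda A$ for a known random linear map $\Lambda$.

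Applying the recursion to an orthonormal basis of $\mathcal L$ gives $\mathbb E\|\Lambda|_{\mathcal L}-I\|^2\le q\,12^{-J}$. For some $J=O(\log2q)$, we therefore have $\|\Lambda|_{\mathcal L}-I\|_{\rm op}\le1/2$ with probability at least $5/6$. Applying it to $E=A-\Pi A$ gives $\|\Lambda E\|^2\le\frac6{11}\|E\|^2$ with probability at least $5/6$.

When both events hold, the output
$$(\Lambda|_{\mathcal L})^{-1}\Lambda A=\Pi A+(\Lambda|_{\mathcal L})^{-1}\Lambda E$$
has squared distance at most $(1+\frac{24}{11})\|E\|^2\le4\|E\|^2$ from $A$.

**Lower bound.** The case $\kappa=1$ is trivial, so let $t=\kappa-1$ and take an optimal decomposition for $t$. Write each of the three terms defining $f_t$ as a maximum over positive semidefinite matrices of trace one. The minimax theorem gives a saddle point with such matrices $X,Y,\Gamma$, supported on the respective top eigenspaces. Stationarity in $C$ and $D$ says that
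$$Z_a:=XC_a/t=D_aY/t=\sum_b\Gamma_{ab}G_b.$$

Define
$$\bar\Gamma_{ab}=\langle\Pi_a,Z_b\rangle,\qquad\bar X=X+\frac1t\sum_aD_aYD_a^\top,\qquad\bar Y=Y+\frac1t\sum_aC_a^\top XC_a.$$
Expanding $\Pi=C+D+G$ shows that $\bar\Gamma$ is $\|G\|_{\rm op}^2\Gamma$ plus two Gram matrices, and that $\operatorname{tr}\bar\Gamma=f_t\le1$. The Gram matrix of the $Z_a$ is $\|G\|_{\rm op}^2\Gamma^2\preceq\bar\Gamma$. The traces of $\bar X$ and $\bar Y$ are at most $2$.

Let $A=A_0+A_1$, where
$$A_0=\sum_a\theta_aZ_a,\quad\theta\sim\mathcal N(0,\bar\Gamma^+),\qquad A_1=\bar X^{1/2}\,\Xi\,\bar Y^{1/2},$$
and $\Xi$ is an independent standard Gaussian matrix. Since $\|G\|_{\rm op}^2\Gamma\preceq\bar\Gamma$, we have $\mathbb E\|A_0\|^2\le\operatorname{tr}\Gamma=1$. Also $\mathbb E\|A_1\|^2\le4$.

Fix query spaces $U,V$ of total dimension at most $s$. The posterior mean of $\Pi A$ is $M(A)$ for a linear map with every $M_a\in\mathcal W(U,V)$. The posterior covariance has trace $\rho_0^2+\rho_1^2$, where $\rho_i^2=\mathbb E\|(\Pi-M)A_i\|^2$. We bound the two parts of
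$$f_t=\sum_a\langle\Pi_a-M_a,Z_a\rangle+\sum_a\langle M_a,Z_a\rangle.$$

The map $\theta\mapsto\sum_a\theta_aZ_a$ vanishes on $\ker\bar\Gamma$. By Cauchy–Schwarz, the first sum is at most $\rho_0(\operatorname{tr}\bar\Gamma)^{1/2}\le\rho_0$.

For the second sum, put $\tilde Z_a=(\bar X^+)^{1/2}Z_a(\bar Y^+)^{1/2}$ and $\tilde M_a=\bar X^{1/2}M_a\bar Y^{1/2}$. The column and row spaces of $Z_a$ lie in the ranges of $\bar X$ and $\bar Y$, so $\langle M_a,Z_a\rangle=\langle\tilde M_a,\tilde Z_a\rangle$. The inequalities $X\bar X^+X\preceq X$ and $Y\bar Y^+Y\preceq Y$ give
$$\sum_a\tilde Z_a^\top\tilde Z_a\preceq I/t,\qquad\sum_a\tilde Z_a\tilde Z_a^\top\preceq I/t.$$
Each $\tilde M_a$ lies in $\mathcal W(\bar X^{1/2}U,\bar Y^{1/2}V)$, and $\sum_a\|\tilde M_a\|^2=\mathbb E\|M(A_1)\|^2\le(\rho_1+2)^2$. By (10) and Cauchy–Schwarz, the second sum is at most $\sqrt{s/t}\,(\rho_1+2)$. Thus
$$\frac1{48}\le\rho_0+\sqrt{s/t}\,(\rho_1+2).$$

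If $s\le t/200^2$, the posterior trace $\tau=\rho_0^2+\rho_1^2$ is at least $10^{-4}$. As in the proof of Proposition 6, this holds for every adaptive transcript.

A Gaussian vector $w$ with any mean and covariance trace $\tau$ satisfies $\mathbb E\exp(-\lambda\|w\|^2)\le(1+2\lambda\tau)^{-1/2}$. Taking $\lambda=25/\tau$ gives $\Pr[\|w\|^2\le\tau/50]<1/4$. Markov's inequality gives $\Pr[\|A\|^2>20]\le1/4$. So with probability at least $1/2$, the learner's output satisfies
$$\|\hat B-\Pi A\|^2>10^{-7}\,\mathrm{opt}(A)^2,$$
and it is not a $(1+\varepsilon_0)$-approximation. Hence $Q_{1+\varepsilon_0}(\mathcal L)>(\kappa-1)/200^2$. ∎
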